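\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{From Duality to Mixing: An Elementary Proof of Consistency\\ for Transportation-Constrained Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transportation-constrained risk minimization trains a recommender on reweighted feedback while keeping the reweighted data close, in Wasserstein distance, to the domain where the recommender will be deployed. Its main guarantee, Theorem 1 of Xu, Ye and Ruan (2022), bounds the gap between the empirical and population optimal values. The original argument uses strong duality, an empirical Bernstein inequality and chaining over Lipschitz functions. We replace these with one grid, one union bound and one convex combination. We also show that the statement needs a qualification, since it can fail at an exceptional constraint radius even when there are only two weighting functions. We prove it for every weight class at almost every radius. For classes closed under mixing with the deployment weight, we prove it at every radius with explicit constants. Our bound drops two of the three original terms and replaces the covering number by its logarithm.
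\end{abstract}

\section{Introduction}
\label{sec:introduction}

A recommender decides which items are exposed, and so it selects the distribution on which it will be judged. \citet{xu2022} build this observation into training. They minimize a weighted risk jointly over the recommender and the weights, and require the weighted feedback to stay within Wasserstein distance $\rho$ of the deployment domain. Both the risk and the constraint have to be estimated from data. The first question is therefore whether the empirical problem has nearly the same value as the population problem. Their Theorem 1, which we call the \emph{consistency theorem}, answers it with a finite-sample bound.

The difficulty is that a weight can be feasible for one problem and slightly infeasible for the other. The original proof handles this by passing to the dual of an optimization over a Wasserstein ball and bounding the optimal multiplier. It estimates the risk by an empirical Bernstein inequality. It estimates the constraint separately, using a Rademacher bound for integral probability metrics, the entropy integral and the metric entropy of Lipschitz functions.

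Three observations make these tools unnecessary. First, a slightly infeasible weight can be repaired by mixing it with the deployment weight. Second, the loss is Lipschitz, so a single Wasserstein estimate controls the risk and the constraint together. Third, one of the $d$ coordinates of an instance is a binary label. A single grid, which would give the rate $n^{-1/(d+2)}$ in $\Rbb^d$, therefore gives the required rate $n^{-1/(d+1)}$. We obtain:
\begin{itemize}[leftmargin=*]
\item a counterexample showing that the consistency theorem cannot hold for all weight classes and all radii at once;
\item a proof at every radius for classes closed under the above mixing, whose only probabilistic tools are the inequalities of Jensen and Markov;
\item a proof for arbitrary classes at almost every radius, which also uses the fact that a monotone function is differentiable almost everywhere.
\end{itemize}

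\section{Related Work}
\label{sec:related}

The only earlier proof of the consistency theorem that we know is the one in \citet{xu2022}. It relies on the duality theorem of \citet{gao2023}, a multiplier bound of the kind in \citet{lee2018}, and the concentration results of \citet{maurer2009} and \citet{sriperumbudur2009}. \citet{zhang2022} give a short proof of the duality theorem from the concavity of the worst-case risk in the radius. That shortens one ingredient, but it concerns a whole Wasserstein ball, whereas the consistency theorem concerns a prescribed class of reweightings.

The individual devices we use are known. The closest precedent for our mixing step is \citet[Lemma 6.16 and Theorem 6.17]{guo2026}, who uses the same computation to show that the worst-case risk over a whole ball is Lipschitz in its radius and center. Restoring feasibility by moving toward a strictly feasible point goes back at least to \citet{robinson1975}. Comparing a sampled program with tightened and relaxed population programs is standard in stochastic optimization \citep{guigues2016,oliveira2017}.

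Partition bounds for empirical measures originate with \citet{dudley1969}, and their multiscale versions give sharper rates than we need \citep{weed2019}. \citet{coste2026} find the exact order of the Wasserstein error for a single smooth importance weight. Our treatment of the normalizing constant is a variant of a standard decomposition in importance sampling \citep{agapiou2017}. The union bound combines the double sample of \citet{vapnik1971} with the exponential-moment argument of \citet{massart2000}. Our contribution is to show that these devices suffice for the consistency theorem, and to identify the qualification it needs. We prove each of them in the form we use.

\section{Preliminaries}
\label{sec:prelim}

An instance $z$ consists of user and item features and a binary label. Thus $z\in\Zcal\subseteq\Rbb^{d-1}\times\{0,1\}$, where $d$ is the $d_Z$ of \citet{xu2022}. Let $\Delta\in(0,\infty)$ be the Euclidean diameter of $\Zcal$. The sample $z_1,\dots,z_n$ is i.i.d.\ from $P$, with empirical measure $P_n$. We write $\mu g=\int g\,d\mu$ and assume, as usual, that the suprema and covering numbers below are measurable.

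A \emph{weight} is a function $w:\Zcal\to[0,M]$ with $Pw=1$, so $M\ge1$. This normalization is what makes the weighted risk $P(w\ell_f)$ of \citet{xu2022} an expectation under a probability measure. We set
\[
P_w=wP,\qquad P_{n,w}=\frac{wP_n}{P_nw},
\]
with $P_{n,w}=P_n$ if $P_nw=0$. Fix a recommender $f$ with loss $\ell_f:\Zcal\to\Rbb^+$. Its \emph{deployment weight} is $r=\text{reco}(\cdot\,;f)/P\,\text{reco}(\cdot\,;f)$, where $\text{reco}$ is the exposure indicator. The deployment domain and its empirical version are $P_f=P_r$ and $P_{n,f}=P_{n,r}$. We take $M$ large enough to bound $r$ as well.

The Wasserstein distance is $d_W(\mu,\nu)=\sup_g(\mu g-\nu g)$, over all $1$-Lipschitz $g$ on $\Zcal$. It is symmetric and satisfies the triangle inequality. If $\ell_f$ is $L$-Lipschitz and $t\in[0,1]$, the definition also gives
\begin{equation}
\label{eqn:facts}
|\mu\ell_f-\nu\ell_f|\le L\,d_W(\mu,\nu)\le L\Delta,
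\qquad
d_W\big(t\mu+(1-t)\nu,\,\nu\big)=t\,d_W(\mu,\nu).
\end{equation}

Let $\Hcal$ be a nonempty class of weights, and put $D(w)=d_W(P_w,P_f)$ and $D_n(w)=d_W(P_{n,w},P_{n,f})$. The two optimal values are
\[
V(\rho)=\inf_{w\in\Hcal:\,D(w)\le\rho}P_w\ell_f,
\qquad
V_n(\rho)=\inf_{w\in\Hcal:\,D_n(w)\le\rho}P_{n,w}\ell_f,
\]
with $\inf\emptyset=+\infty$. Let $\widehat N$ be the least number of $\ell_\infty$ balls of radius $1/n$ that cover the restriction of $\Hcal$ to $2n$ i.i.d.\ points from $P$, and let $N=\Ebb\widehat N$. Our bounds increase with $N$, so they also hold with the worst-case covering number. We call $\Hcal$ \emph{star-shaped} if
\begin{equation}
\label{eqn:star}
tw+(1-t)r\in\Hcal\qquad\text{for all }w\in\Hcal\text{ and }t\in[0,1].
\end{equation}
Every convex class containing $r$ is star-shaped, including the class of all weights.

\medskip
\noindent\textbf{The Original Statement.}
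The consistency theorem asserts that, for $L$-Lipschitz $\ell_f$, $\rho>0$ and $\delta\le1/2$, with probability at least $1-\delta$,
\begin{equation}
\label{eqn:original}
|V(\rho)-V_n(\rho)|\le\frac{9M\log\frac1{2\delta}}{n}+LB_n+C_n,
\qquad
B_n=\Ocal\Bigg(\frac{S_G^{-1}}{n^{1/(d+1)}}+M_G\sqrt{\frac{\log\frac1{2\delta}+N}{n}}\Bigg).
\end{equation}
Here $C_n\ge0$ is an empirical second-moment term, which is $\Ocal(n^{-1/2})$ for fixed $\delta$. The quantities $M_G$ and $S_G$ are the suprema of $g(z)$ and of $\sum_kg(z_k)$ over $1$-Lipschitz $g$. They are finite only after the additive constant in $g$ is fixed, so we require $g(z_0)=0$ at some $z_0\in\Zcal$. Then $M_G\le\Delta\le2M_G$. The original proof has a constant in place of the factor $S_G^{-1}$. We follow that reading in Section~\ref{sec:main} and treat the printed one in Section~\ref{sec:printed}.

\medskip
\noindent\textbf{Consequence of an Unrestricted Weight Class.}
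The original statement places no condition on $\Hcal$. Under either reading, it is false in that generality.

\begin{proposition}
\label{prop:counter}
There is an instance with $d=2$, $L=1$, $M=3/2$, $\rho=1/4$ and a two-element class $\Hcal\ni r$ such that
\[
\liminf_{n\to\infty}\ \Pbb\big(V_n(\rho)-V(\rho)>1/4\big)\ge1/2 .
\]
For this instance and any fixed $\delta<1/2$, the assertion \eqref{eqn:original} fails for all large $n$.
\end{proposition}

The proof is in Appendix~\ref{sec:proof-counter}. The better of the two weights lies exactly on the boundary of the constraint, and sampling noise excludes it about half of the time. The gap in the original argument is its duality step. That step evaluates the minimum over $\Hcal$ by a formula for the minimum over \emph{all} probability measures in the ball. The only property of that larger family which we need is closure under mixing with the center, and this is condition \eqref{eqn:star}.

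\section{Model and Theory}
\label{sec:theory}

\subsection{Consistency without duality}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Suppose that $\ell_f$ is $L$-Lipschitz. For $n\ge1$ and $\delta\in(0,1)$, define
\begin{equation}
\label{eqn:eps}
\eps=\Delta\Bigg(\frac{2\sqrt d+4M}{n^{1/(d+1)}}+M\sqrt{\frac{2\log(4N/\delta)}{n}}\Bigg).
\end{equation}
The following hold together with probability at least $1-\delta$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \textbf{Any class, shifted radius}: for every real $\rho$,
\[
V(\rho+2\eps)\le V_n(\rho)+L\eps
\qquad\text{and}\qquad
V_n(\rho+2\eps)\le V(\rho)+L\eps .
\]
\item \textbf{Star-shaped class, every radius}: if \eqref{eqn:star} holds, then for every $\rho>0$,
\[
|V(\rho)-V_n(\rho)|\le3L\eps .
\]
\item \textbf{Any class, almost every radius}: for every $\rho>0$ outside a Lebesgue null set,
\[
|V(\rho)-V_n(\rho)|\le c_\rho L\eps
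\]
whenever both problems are feasible. The null set and the finite constant $c_\rho$ are determined by the population problem. They do not depend on $n$, $\delta$ or the sample.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{sec:proof-main}. To recover \eqref{eqn:original}, note that $\Delta\le2M_G$ and $\log(4N/\delta)\le\log\frac1{2\delta}+3N$. Hence $3\eps$ is of the order required of $B_n$, with constants depending only on $d$, $M$ and $\Delta$. The other two terms in \eqref{eqn:original} are nonnegative and are not needed. Part (c) gives the same conclusion for an arbitrary class, with $c_\rho$ entering the constant. Its exceptional set cannot be removed, by Proposition~\ref{prop:counter}.

The same reasoning applies if the original duality step is taken as a hypothesis, that is, if $V_n$ equals the minimum over the whole ball at every radius. The mixing computation \eqref{eqn:lipschitz}, applied to that ball, then shows that $V_n$ is $L$-Lipschitz. Part (a) gives the bound $3L\eps$ for all $\rho\ge2\eps$. The original argument also needs the radius to exceed the estimation error, since it uses a tightened constraint.

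\subsection{The bound as printed}
\label{sec:printed}

Read literally, $S_G$ is a sum of $n$ terms, so the first term of $B_n$ can be much smaller than $n^{-1/(d+1)}$. For star-shaped classes the bound holds under this reading too, because the second term alone suffices.

\begin{proposition}
\label{prop:printed}
Suppose that $\ell_f$ is $L$-Lipschitz and $\Hcal$ is star-shaped. With probability at least $1-\delta$, for every $\rho>0$,
\[
|V(\rho)-V_n(\rho)|\le L\Delta\Bigg(2\sqrt{\frac Nn}+M\sqrt{\frac{2\log(6/\delta)}{n}}\Bigg).
\]
\end{proposition}

The proof is in Appendix~\ref{sec:proof-printed}. Since $\log(6/\delta)\le\log\frac1{2\delta}+3N$, this implies \eqref{eqn:original} whatever the value of $S_G$. We record it only for completeness. A single nontrivial segment of weights already has $N$ of order $n$, so a bound containing $\sqrt{N/n}$ does not tend to zero. Theorem~\ref{thm:main}, which does not use this proposition, gives consistency as soon as $\log N=o(n)$.

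\section{Conclusion and Discussion}
\label{sec:discussion}

The consistency theorem rests on two facts. Every reweighted empirical measure is close to its population version, and the optimal value changes slowly with the radius. The first follows from a grid and a union bound. The second holds at almost every radius by monotonicity, and at every radius if weights can be mixed with the deployment weight.

The event used in our proof does not involve the loss. Suppose that every $f$ in a class $\Fcal$ has an $L$-Lipschitz loss and that $\Hcal$ is star-shaped about each of their deployment weights. Then Theorem~\ref{thm:main}(b) holds for all $f\in\Fcal$ at once, and an empirically optimal recommender has excess constrained risk at most $6L\eps$. This differs from the Rademacher bound in Theorem 2 of \citet{xu2022}. We make no claim about that theorem or about their Theorem 3.

\begin{thebibliography}{99}

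\bibitem[Agapiou et~al.(2017)]{agapiou2017}
S.~Agapiou, O.~Papaspiliopoulos, D.~Sanz-Alonso, and A.~M. Stuart.
Importance sampling: Intrinsic dimension and computational cost.
\emph{Statistical Science}, 32, 2017.

\bibitem[Coste and Goldman(2026)]{coste2026}
S.~Coste and M.~Goldman.
The Wasserstein cost of importance sampling.
arXiv:2605.30055, 2026.

\bibitem[Dudley(1969)]{dudley1969}
R.~M. Dudley.
The speed of mean Glivenko--Cantelli convergence.
\emph{Annals of Mathematical Statistics}, 40, 1969.

\bibitem[Gao and Kleywegt(2023)]{gao2023}
R.~Gao and A.~Kleywegt.
Distributionally robust stochastic optimization with Wasserstein distance.
\emph{Mathematics of Operations Research}, 48, 2023.

\bibitem[Guigues et~al.(2016)]{guigues2016}
V.~Guigues, A.~Juditsky, and A.~Nemirovski.
Non-asymptotic confidence bounds for the optimal value of a stochastic program.
arXiv:1601.07592, 2016.

\bibitem[Guo(2026)]{guo2026}
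J.~Guo.
Learning the center and radius of Wasserstein ambiguity sets for data-driven decision making.
arXiv:2608.18123, 2026.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58, 1963.

\bibitem[Lee and Raginsky(2018)]{lee2018}
J.~Lee and M.~Raginsky.
Minimax statistical learning with Wasserstein distances.
In \emph{NeurIPS}, 2018.

\bibitem[Massart(2000)]{massart2000}
P.~Massart.
Some applications of concentration inequalities to statistics.
\emph{Annales de la Facult\'e des Sciences de Toulouse}, 9, 2000.

\bibitem[Maurer and Pontil(2009)]{maurer2009}
A.~Maurer and M.~Pontil.
Empirical Bernstein bounds and sample variance penalization.
In \emph{COLT}, 2009.

\bibitem[Oliveira and Thompson(2017)]{oliveira2017}
R.~I. Oliveira and P.~Thompson.
Sample average approximation with heavier tails I: Non-asymptotic bounds with weak assumptions and stochastic constraints.
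arXiv:1705.00822, 2017.

\bibitem[Robinson(1975)]{robinson1975}
S.~M. Robinson.
An application of error bounds for convex programming in a linear space.
\emph{SIAM Journal on Control}, 13, 1975.

\bibitem[Sriperumbudur et~al.(2009)]{sriperumbudur2009}
B.~K. Sriperumbudur, K.~Fukumizu, A.~Gretton, B.~Sch\"olkopf, and G.~R.~G. Lanckriet.
On integral probability metrics, $\phi$-divergences and binary classification.
arXiv:0901.2698, 2009.

\bibitem[Vapnik and Chervonenkis(1971)]{vapnik1971}
V.~N. Vapnik and A.~Ya. Chervonenkis.
On the uniform convergence of relative frequencies of events to their probabilities.
\emph{Theory of Probability and Its Applications}, 16, 1971.

\bibitem[Weed and Bach(2019)]{weed2019}
J.~Weed and F.~Bach.
Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance.
\emph{Bernoulli}, 25, 2019.

\bibitem[Xu et~al.(2022)]{xu2022}
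D.~Xu, Y.~Ye, and C.~Ruan.
From intervention to domain transportation: A novel perspective to optimize recommendation.
In \emph{ICLR}, 2022. arXiv:2203.13956.

\bibitem[Zhang et~al.(2022)]{zhang2022}
L.~Zhang, J.~Yang, and R.~Gao.
A simple and general duality proof for Wasserstein distributionally robust optimization.
arXiv:2205.00362, 2022.

\end{thebibliography}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{proposition}{0}
\renewcommand{\theproposition}{A.\arabic{proposition}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\section{Appendix on the Main Theoretical Results}

The proof of Theorem~\ref{thm:main} consists of Appendix~\ref{sec:proof-main} and the single lemma in Appendix~\ref{sec:lemmas}.

\subsection{Proof for Proposition \ref{prop:counter}}
\label{sec:proof-counter}

\begin{proof}
Let $\Zcal=\{0,1\}^2$ with points $(x,y)$, and let $P$ be uniform on $(0,0)$ and $(1,0)$. Take $f(x)=x$ and $\ell_f(x,y)=(x-y)^2$, which is $1$-Lipschitz on $\Zcal$. Both items are exposed, so $r=1$. Let $\Hcal=\{r,w\}$ with $w(x,y)=3/2-x$.

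For measures on the two support points, the risk is the mass at $x=1$, and $d_W$ is the absolute difference of these masses. This mass is $1/2$ under $P_f$ and $1/4$ under $P_w$. Hence $D(w)=1/4$ and $V(1/4)=1/4$.

Let $p$ be the sample frequency of $x=1$. The mass is $p$ under $P_{n,f}$ and $p/(3-2p)$ under $P_{n,w}$, so
\[
D_n(w)-\frac14=p-\frac{p}{3-2p}-\frac14=\frac{(2p-1)(3-4p)}{4(3-2p)} .
\]
If $1/2<p<3/4$, only $r$ is feasible, and $V_n(1/4)=p>1/2$. By the central limit theorem, the probability of this event tends to $1/2$. On this event $S_G=\sum_k\|z_k-z_0\|_2\ge n/4$. Since also $N\le2$, the right-hand side of \eqref{eqn:original} tends to zero there under both readings.
\end{proof}

\subsection{Proof for Theorem \ref{thm:main}}
\label{sec:proof-main}

Randomness enters only through the following estimate.

\begin{proposition}
\label{prop:uniform}
With probability at least $1-\delta$, we have $d_W(P_{n,w},P_w)\le\eps$ for all $w\in\Hcal\cup\{r\}$.
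\end{proposition}

\begin{proof}
Put $a=n^{-1/(d+1)}$ and $m=\lfloor1/a\rfloor\ge1/(2a)$. The features lie in a cube of side $\Delta$ in $\Rbb^{d-1}$. Cut each side into $m$ equal parts and separate the two labels. This partitions $\Zcal$ into $K\le2m^{d-1}\le2na^2$ cells, each of diameter at most $h=2\sqrt d\,\Delta a$. Let $\Ucal$ be the family of the $2^K$ unions of cells, and define
\begin{equation}
\label{eqn:eta}
\eta=\sup_{w\in\Hcal\cup\{r\}}\ \max_{U\in\Ucal}\ \big|(P_n-P)(w\one_U)\big| .
\end{equation}
We have $2/n\le2Ma$ and $\sqrt{2K(\log2)/n}\le2a$. So Lemma~\ref{lemma:union} gives, with probability at least $1-\delta$,
\[
\eta\le4Ma+M\sqrt{2\log(4N/\delta)/n},
\qquad\text{that is,}\qquad h+\Delta\eta\le\eps .
\]

It remains to show that $d_W(P_{n,w},P_w)\le h+\Delta\eta$. Fix $U\in\Ucal$ and let $p=P_{n,w}(U)$. Then $P_n\big(w(\one_U-p)\big)=0$, even if $P_nw=0$. Since $Pw=1$ and $\one_U-p=(1-p)\one_U-p\one_{U^c}$,
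\begin{equation}
\label{eqn:ratio}
\begin{split}
P_{n,w}(U)-P_w(U)&=(P_n-P)\big(w(\one_U-p)\big)\\
&=(1-p)\,(P_n-P)(w\one_U)-p\,(P_n-P)(w\one_{U^c})\le\eta .
\end{split}
\end{equation}
Now let $g$ be $1$-Lipschitz, shifted so that $0\le g\le\Delta$. On each cell, let $\bar g$ equal the infimum of $g$ over that cell. Then $\bar g\le g\le\bar g+h$, and every set $\{\bar g>t\}$ belongs to $\Ucal$. By \eqref{eqn:ratio},
\[
(P_{n,w}-P_w)g\le h+(P_{n,w}-P_w)\bar g
=h+\int_0^\Delta(P_{n,w}-P_w)\{\bar g>t\}\,dt\le h+\Delta\eta .\qedhere
\]
\end{proof}

On the event of Proposition~\ref{prop:uniform}, the three parts of the theorem follow deterministically.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) For every $w\in\Hcal$, the triangle inequality and \eqref{eqn:facts} give
\[
|D(w)-D_n(w)|\le2\eps,\qquad|P_w\ell_f-P_{n,w}\ell_f|\le L\eps .
\]
A weight feasible for one problem at radius $\rho$ is thus feasible for the other at radius $\rho+2\eps$, and its risk changes by at most $L\eps$. Taking infima proves (a).

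(b) Let $0\le s<s'$, and let $w\in\Hcal$ satisfy $D(w)\le s'$. Put $t=s/s'$ and $w'=tw+(1-t)r\in\Hcal$. By \eqref{eqn:facts},
\begin{equation}
\label{eqn:lipschitz}
D(w')=tD(w)\le s,\qquad
P_{w'}\ell_f-P_w\ell_f=(1-t)(P_f\ell_f-P_w\ell_f)\le L(s'-s).
\end{equation}
Hence $V(s)\le V(s')+L(s'-s)$. Together with (a), this yields
\[
V(\rho)\le V(\rho+2\eps)+2L\eps\le V_n(\rho)+3L\eps .
\]
For the other direction, take $s=\max\{\rho-2\eps,0\}$. Then
\[
V_n(\rho)\le V(s)+L\eps\le V(\rho)+3L\eps .
\]
If $s>0$, the first inequality is (a). If $s=0$, it holds because $r\in\Hcal$ is empirically feasible and $V(0)=P_f\ell_f$. Both values are finite, since $r$ is feasible for both problems.

(c) We may assume $L>0$, as otherwise the loss is constant. Let $\rho_0=\inf_{w\in\Hcal}D(w)$. The function $V$ is infinite below $\rho_0$, and it is finite and non-increasing above $\rho_0$. By Lebesgue's theorem, a real monotone function on an interval has a finite derivative almost everywhere. So for almost every $\rho>\rho_0$ there are $\kappa,\tau>0$ with
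\[
|V(s)-V(\rho)|\le\kappa L|s-\rho|\qquad\text{whenever }|s-\rho|\le\tau .
\]
By (a), $V(\rho+2\eps)-L\eps\le V_n(\rho)\le V(\rho-2\eps)+L\eps$. If $2\eps\le\tau$, it follows that $|V(\rho)-V_n(\rho)|\le(1+2\kappa)L\eps$. If $2\eps>\tau$ and both problems are feasible, \eqref{eqn:facts} bounds the gap by $L\Delta\le(2\Delta/\tau)L\eps$. Thus $c_\rho=\max\{1+2\kappa,\,2\Delta/\tau\}$ suffices.
\end{proof}

If the empirical objective is taken to be the unnormalized average $P_n(w\ell_f)$, then $V_n$ changes by at most $\|\ell_f\|_\infty\,\eps/\Delta$ on the same event. Indeed, the choice $U=\Zcal$ in \eqref{eqn:eta} gives $|P_nw-1|\le\eta\le\eps/\Delta$.

\subsection{Proof for Proposition \ref{prop:printed}}
\label{sec:proof-printed}

\begin{proof}
Let $F(z)=\sup_{w\in\Hcal}|w(z)-r(z)|\in[0,M]$. By \eqref{eqn:star}, the values of $\Hcal$ at $z_1$ include the whole interval between $r(z_1)$ and $w(z_1)$ for each $w\in\Hcal$. A ball of radius $1/n$ covers a length of at most $2/n$. Hence $F(z_1)\le2\widehat N/n$, and $PF\le2N/n$.

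Assume $L>0$ and put $g=(\ell_f-\inf\ell_f)/(L\Delta)\in[0,1]$. The inequality of \citet{hoeffding1963} states that $\Pbb(|(P_n-P)\phi|>t)\le2e^{-2nt^2/M^2}$ for each fixed $\phi:\Zcal\to[0,M]$. Take $t=M\sqrt{\log(6/\delta)/(2n)}$. With probability at least $1-\delta$, we then have $|(P_n-P)\phi|\le t$ for all three functions $\phi=F$, $rg$ and $r(1-g)$.

For $w\in\Hcal$ let $p=P_{n,w}g$. Since $P_n\big(w(g-p)\big)=0$ and $g-p=(1-p)g-p(1-g)$,
\[
|p-P_fg|=\big|P_n\big((w-r)(g-p)\big)+(P_n-P)\big(r(g-p)\big)\big|\le P_nF+t\le PF+2t .
\]
Also $|P_wg-P_fg|\le PF$. Both problems are feasible because $r\in\Hcal$. Combining these estimates with \eqref{eqn:facts},
\[
|V(\rho)-V_n(\rho)|\le L\Delta\min\{1,\,4N/n+2t\}\le L\Delta\big(2\sqrt{N/n}+2t\big).\qedhere
\]
\end{proof}

\section{Lemma and Proof}
\label{sec:lemmas}

\begin{lemma}[Union bound on a double sample]
\label{lemma:union}
Let $\Ucal$ be a fixed family of $2^K$ measurable sets, and define $\eta$ by \eqref{eqn:eta}. With probability at least $1-\delta$,
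\[
\eta\le\frac2n+M\sqrt{\frac{2\big(K\log2+\log(4N/\delta)\big)}{n}} .
\]
\end{lemma}

\begin{proof}
Let $z_1',\dots,z_n'$ be an independent copy of the sample, and let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. Let $\phi$ range over the functions $w\one_U$ in \eqref{eqn:eta}. For $\lambda>0$, Jensen's inequality and the symmetry between $z_k$ and $z_k'$ give
\[
\Ebb e^{\lambda\eta}\le\Ebb\sup_\phi\exp\Big(\frac\lambda n\Big|\sum_{k=1}^n\sigma_k\big(\phi(z_k)-\phi(z_k')\big)\Big|\Big).
\]
Condition on the $2n$ points. Take the $\widehat N$ centers of a cover of $\Hcal$, clipped to $[0,M]$. Add $r$ to this list, and multiply each entry by each $\one_U$. This produces at most $2^{K+1}\widehat N$ vectors, one of which is within $1/n$ of any given $\phi$ at all $2n$ points. Replacing $\phi$ by that vector changes the exponent by at most $2\lambda/n$. For each vector the differences $b_k$ lie in $[-M,M]$, so $\cosh x\le e^{x^2/2}$ gives
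\[
\Ebb_\sigma\exp\Big(\frac\lambda n\Big|\sum_k\sigma_kb_k\Big|\Big)\le2\prod_k\cosh\frac{\lambda b_k}{n}\le2e^{\lambda^2M^2/(2n)} .
\]
Summing over the vectors and averaging over the points, we get
\[
\Ebb e^{\lambda(\eta-2/n)}\le2^{K+2}Ne^{\lambda^2M^2/(2n)} .
\]
Markov's inequality with $\lambda=nt/M^2$ now gives $\Pbb(\eta>2/n+t)\le2^{K+2}Ne^{-nt^2/(2M^2)}$. Choosing $t$ so that the right-hand side equals $\delta$ completes the proof.
\end{proof}

\end{document}
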